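\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\Copt}{C_{\max}^{*}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\cross}{cr}
\DeclareMathOperator{\Var}{Var}

\title{Exact approximation thresholds for unit jobs with bipartite incompatibility graphs, for machine speeds that do not fall steeply}
\author{Claude}
\date{Autonomous unpublished manuscript}

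\begin{document}
\maketitle

\begin{abstract}
We consider makespan scheduling of unit jobs on $m\ge 3$ uniform machines with fixed rational speeds $s_1\ge\dots\ge s_m$, where jobs adjacent in a bipartite graph may not share a machine. Pikies and Furma\'nczyk asked for a method that computes the best possible approximation ratio for a given sequence of speeds, and for algorithms that achieve it.

We provide both for unit jobs and every $m$, provided that $s_k\le s_{k+1}+\dots+s_m$ for at least one $k\le m-2$. This holds, for example, whenever $s_1\le 2^{m-2}s_m$. The threshold is the asymptotic integrality gap $\rho(s)$ of a natural linear program. It can be computed to any precision, the ratio $\rho(s)+\epsilon$ is achievable in polynomial time, and no ratio below $\rho(s)$ is achievable unless $\PP=\NP$. The lower bound builds on the recent proof of constant-factor hardness of Uniform Sparsest Cut.

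We also give closed formulas for many speed sequences, including some that violate the condition above. In particular, if no machine is faster than all the others together and $\PP\ne\NP$, then the threshold is $S/(S-g)$. Here $S$ is the total speed and $g$ is the largest gap between consecutive subset sums of the speeds.
\end{abstract}

\section{Introduction}

Suppose that a laboratory owns a few analysers of different throughput. Every day it receives a large batch of samples, all requiring the same test. The samples come from two sources, and certain pairs, one from each source, must not pass through the same analyser. The laboratory wants to finish the batch early. The batch changes daily but the analysers do not, so a guarantee for the worst conceivable set of machines is of little use. The laboratory needs to know what can be guaranteed on the machines it has.

Formally, there are $m\ge3$ \emph{uniform} machines $M_1,\dots,M_m$ with rational speeds $s_1\ge\dots\ge s_m>0$. The sequence $s$ is fixed. The input is a bipartite \emph{incompatibility graph} $G$ whose $n$ vertices are jobs, with processing requirements $p_j$. A schedule assigns every job to a machine so that adjacent jobs go to different machines. Its makespan $\Cmax$ is the largest ratio of the load of a machine to its speed, and $\Copt$ is the optimal makespan. Unless stated otherwise all $p_j$ equal $1$, so the problem is $Qm|G=\textit{bipartite},p_j=1|\Cmax$. The \emph{threshold} $\tau(s)$ is the infimum of the approximation ratios of polynomial-time algorithms for this problem at speeds $s$. We write
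\[
s(Y)=\sum_{i\in Y}s_i\quad(Y\subseteq[m]),\qquad S_k=s_k+\dots+s_m,\qquad S_{m+1}=0,\qquad g_k=s_k-S_{k+1}.
\]
We call $s$ \emph{steep} if $s_k>S_{k+1}$ for every $k\le m-2$. In a steep sequence the sums $S_k$ at least halve at every step, and so $s_1>2^{m-2}s_m$.

Pikies and Furma\'nczyk \cite{PF} proved that no ratio $O(n^{1/2-\epsilon})$ is possible when the speeds belong to the input, unless $\PP=\NP$. They then asked for a method that calculates the best ratio for a given sequence of speeds under $\PP\neq\NP$, and for a matching family of algorithms. We answer both questions for unit jobs and all finite sequences that are not steep.

After discussing related work, in Section~\ref{sec:aux} we define a number $\rho(s)$ and show how to compute it to any precision. In Section~\ref{sec:main} we prove the main result, Theorem~\ref{thm:main}: always $\tau(s)\le\rho(s)$, and
\[
\tau(s)=\rho(s)\qquad\text{if $s$ is not steep and }\PP\ne\NP.
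\]
The lower bound uses, as a black box, the hardness of Uniform Sparsest Cut from the recent preprints \cite{OAI,Bonnet}. In Section~\ref{sec:explicit} we derive closed formulas. For instance, if $s_1\le S_2$ and $\PP\ne\NP$, then $\tau(s)=S_1/(S_1-\max_k g_k)$. The formulas also settle some steep sequences, among them all steep geometric ones. We do not determine the threshold for the remaining steep sequences, nor for jobs of arbitrary lengths. The last section explains the obstacle.

\section{Related Work}

Bodlaender, Jansen and Woeginger \cite{BJW} introduced scheduling with incompatible jobs. For bipartite graphs, arbitrary jobs and at least three identical machines, they showed that the best ratio is $2$ unless $\PP=\NP$. The complexity of the unit-time case was studied in \cite{BJ}. On uniform machines, unit jobs have been considered for bipartite graphs of small degree \cite{FK,PK} and for complete multipartite graphs \cite{PTK}. Furma\'nczyk and Kubale \cite{FK} treat four machines, with guarantees that depend on relations between the speeds. For general bipartite graphs, \cite{PF} complements its lower bound with a $\sqrt{\sum p_j}$-approximation algorithm. We know of no published work that determines the threshold as a function of the speeds.

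Theorems that identify a threshold with an integrality gap are known for constraint satisfaction problems, through reductions from Unique Games. Raghavendra \cite{Rag} proved one for semidefinite programs, and Raghavendra and Steurer \cite{RS09} showed how to compute the gap. Kumar, Manokaran, Tulsiani and Vishnoi \cite{KMTV} proved one for linear programs and monotone problems with strict constraints. Our algorithm follows their idea of grouping variables by rounded fractional values and trying all roundings of the groups. Our reduction shares their plan of replacing each variable by a block.

Such reductions do not suffice here. They allow different parts of the hard instance to be rounded in different ways. This is harmless for a linear objective, but a mixture of two badly balanced schedules can be well balanced. The hard instance must therefore expand. Problems of this kind have usually been attacked through the Small Set Expansion Hypothesis \cite{RS10}; see Ghoshal and Lee \cite{GL} for cardinality constraints. Under that hypothesis Manurangsi \cite{Man} proved a near-perfect gap for hypergraph bisection, which is the closest relative of our Lemma~\ref{lem:systems} that we know of. The device of encoding a label as a position in a tuple, and permuting the tuple, comes from \cite{RS10}.

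We need no hypothesis beyond $\PP\ne\NP$, because OpenAI \cite{OAI} proved that Uniform Sparsest Cut is NP-hard to approximate within any constant. We use the form of this result that Bonnet \cite{Bonnet} extracted for his work on treewidth.

\section{Auxiliary observations}\label{sec:aux}

\begin{definition}
A \emph{template} $(T,w)$ is a finite bipartite graph $T$ with sides $A,B$ and vertex weights $w_t\ge0$. A \emph{solution} gives every vertex $t$ a probability vector $x_t=(x_{t,1},\dots,x_{t,m})$ so that, for all $i\in[m]$,
\begin{equation}\label{eq:lp}
x_{t,i}+x_{u,i}\le1\quad\text{for every edge }tu,\qquad\qquad \sum_t w_tx_{t,i}\le s_i .
\end{equation}
A template is \emph{feasible} if it has a solution. A solution is \emph{one-sided} if, possibly after exchanging the names of the sides, there is an $i_0$ with $x_{u,i_0}=0$ for all $u\in B$.
\end{definition}

Thus a solution is a fractional schedule of makespan at most $1$. A feasible template has total weight at most $S_1$.

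\begin{definition}
A \emph{pattern} $\Lambda$ gives every vertex $t$ a nonempty set $\Lambda(t)\subseteq[m]$ so that adjacent vertices get disjoint sets. Let
\[
\cost(\Lambda)=\max_{\emptyset\ne Y\subseteq[m]}\frac{w(\{t:\Lambda(t)\subseteq Y\})}{s(Y)},\qquad
\val(T,w)=\min_\Lambda\cost(\Lambda).
\]
Finally, $\rho(s)$ is the supremum of $\val(T,w)$ over all feasible templates.
\end{definition}

By the max-flow min-cut theorem, $\cost(\Lambda)$ is the least makespan obtainable by splitting each $w_t$ among the machines in $\Lambda(t)$. Every template has a pattern, so $\rho(s)\le S_1/s_m$.

For an integer $d\ge6$, let $U_d$ be the following bipartite graph. Each side is a copy of the set of probability vectors in $(\frac1d\mathbb Z)^m$. Vectors $y,y'$ on opposite sides are adjacent if $y_i+y'_i\le1$ for all $i$. Let $\rho_d$ be the maximum of $\val(U_d,w)$ over all $w\ge0$ with $\sum_y w_y\,y\le s$, where the sum runs over both sides. Put $\epsilon_d=3S_1/(ds_m)$.

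\begin{lemma}\label{lem:grid}
From a solution of a template $(T,w)$ one can compute in polynomial time a homomorphism $T\to U_d$ such that the image $w'$ of the weights satisfies $\val(U_d,w')\le(1+\epsilon_d)\rho_d$. Consequently
\[
\rho_d\le\rho(s)\le(1+\epsilon_d)\rho_d .
\]
The number $\rho_d$ is computable from $s$ and $d$, and it is attained at rational weights.
\end{lemma}

\begin{proof}
Put $x'_{t,i}=(1-\frac6d)x_{t,i}+\frac6{dm}$. Since $m\ge3$, we have $x'_{t,i}+x'_{u,i}\le1-\frac2d$ on every edge. Round each coordinate of $x'_t$ up or down to a multiple of $1/d$, keeping the sum equal to $1$, and call the result $y_t$. Mapping $t$ to $y_t$ on the same side is a homomorphism to $U_d$. As $y_{t,i}\le x_{t,i}+3/d$, we get
\[
\sum_tw_ty_{t,i}\le s_i+3S_1/d\le(1+\epsilon_d)s_i .
\]
By scaling, $\val(U_d,w')\le(1+\epsilon_d)\rho_d$. A pattern of $U_d$ pulls back to a pattern of $T$ of the same cost, which gives the upper bound on $\rho(s)$. The lower bound holds because the templates defining $\rho_d$ are feasible.

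As a function of $w$, $\val(U_d,w)$ is a finite minimum of finite maxima of rational linear forms. By distributivity it is also a finite maximum of finite minima of such forms. Maximizing one of these minima over the polytope of allowed $w$ is a rational linear program.
\end{proof}

Our reduction needs one-sided solutions. The next two lemmas supply them.

\begin{lemma}\label{lem:edge}
Let $k\le m-2$, and let $a\ge b\ge0$ be rationals with $a+b=S_k$ and $a\ge s_k$. There are rational probability vectors $y,z$ on $\{k,\dots,m\}$ such that $ay_i+bz_i=s_i$ and $y_i+z_i\le1$ for all $i\ge k$, and $z_i=0$ for some $i\ge k$.
\end{lemma}

\begin{proof}
It suffices to find a rational probability vector $z$ with a zero coordinate such that
\[
bz_i\le s_i\quad\text{and}\quad(a-b)z_i\le a-s_i\qquad(i\ge k).
\]
Then $y_i=(s_i-bz_i)/a$ has the required properties. Both inequalities hold wherever $z_i=0$.

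If $s_{k+1}\le b$, take $z_k=0$ and $z_i=s_i/S_{k+1}$ for $i>k$. Since $S_{k+1}=a+b-s_k\ge b$, we have $z_i\le s_i/b$. Moreover $(a-b)s_i/b\le a-s_i$ for $i>k$, because $s_i\le b$.

If $s_{k+1}>b$, then $a>b$. The numbers $(a-s_i)/(a-b)$ for $i=k,k+1$ are nonnegative, and their sum is at least $(2a-S_k)/(a-b)=1$. Take $z$ supported on $\{k,k+1\}$ and bounded by these numbers. On this support $bz_i\le b<s_i$, and $z_m=0$.
\end{proof}

\begin{lemma}\label{lem:onesided}
If $s$ is not steep, then every template with rational weights and a rational solution has a rational one-sided solution.
\end{lemma}

\begin{proof}
Take $k\le m-2$ with $s_k\le S_{k+1}$, and let $\bar x_t=\sum_{i\ge k}x_{t,i}$. Name the sides so that $b:=\sum_{u\in B}w_u\bar x_u\le\sum_{t\in A}w_t\bar x_t$, and put $a=S_k-b$. Then $a\ge\sum_{t\in A}w_t\bar x_t$ and $a\ge S_k/2\ge s_k$. Let $y,z$ be given by Lemma~\ref{lem:edge}. For $i\ge k$, replace $x_{t,i}$ by $\bar x_ty_i$ on $A$ and by $\bar x_tz_i$ on $B$. The edge constraints hold because $y_i+z_i\le1$. The load of $M_i$ is at most $ay_i+bz_i=s_i$. The zero coordinate of $z$ makes the solution one-sided.
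\end{proof}

We use two known hardness results.

\begin{theorem}[\cite{BJW}]\label{thm:prext}
Given a bipartite graph $H$ and vertices $v_1,v_2,v_3$, it is NP-complete to decide whether $H$ has a proper $3$-coloring in which $v_i$ has color $i$ for $i=1,2,3$.
\end{theorem}

Write $v(\xi)=\xi(1-\xi)$. In a graph with edge capacities, let $\capa(\partial Z)$ be the total capacity of the edges leaving a vertex set $Z$. The next theorem comes from the reduction of \cite{OAI}. The bound on the total capacity and the balance of the cut are recorded in \cite[Lemma~3]{Bonnet}. We have rescaled the capacities and $h$ by constant factors.

\begin{theorem}[\cite{OAI,Bonnet}]\label{thm:cut}
For every integer $h\ge1$ there are rational constants $W,\beta>0$ and a polynomial-time algorithm that maps a 3-CNF formula to a graph on a set $V$, with nonnegative rational edge capacities of sum at most $W$, such that:
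\begin{itemize}
\item if the formula is satisfiable, some $Z\subseteq V$ has $v(|Z|/|V|)\ge\beta$ and $\capa(\partial Z)\le v(|Z|/|V|)$;
\item otherwise every $Z\subseteq V$ has $\capa(\partial Z)\ge h\,v(|Z|/|V|)$.
\end{itemize}
\end{theorem}

\section{Uniform Machines of Fixed Speeds}\label{sec:main}

We begin with the lower bound. Each vertex of a template will be replaced by a block of jobs. For an unsatisfiable formula, no machine will be able to take a noticeable part of two adjacent blocks, so every schedule will essentially follow a single pattern. For a satisfiable formula, some schedule will divide each block almost as the fractional solution does.

First we turn the cut problem into a random walk. Given a distribution $\mu$ on $V$ and a random map $\phi:V\to V$, let $\cross(Z)$ be the probability that exactly one of $u,\phi(u)$ lies in $Z$, where $u\sim\mu$ is independent of $\phi$.

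\begin{lemma}\label{lem:walk}
For every integer $h\ge1$ there are rational constants $\alpha,\beta\in(0,1]$ and a polynomial-time algorithm that maps a 3-CNF formula to a set $V$, a distribution $\mu$ on $V$, and a random map $\phi:V\to V$. Both distributions are listed explicitly and have rational probabilities. If $u\sim\mu$ is independent of $\phi$, then $\phi(u)\sim\mu$. Moreover:
\begin{itemize}
\item if the formula is satisfiable, some $Z$ has $v(\mu(Z))\ge\beta/2$ and $\cross(Z)\le6\alpha\,v(\mu(Z))$;
\item otherwise every $Z$ has $\cross(Z)\ge2h\alpha\,v(\mu(Z))$.
\end{itemize}
\end{lemma}

The proof is a short calculation, given in the appendix. We now amplify this gap.

A \emph{$q$-system} consists of finite probability spaces $\Sigma$ and $X$ with rational probabilities and, for every $\chi\in X$, a set $\Gamma(\chi)\subseteq\Omega:=\Sigma^q$ and a point $\omega(\chi)\in\Gamma(\chi)$. We require that $\omega(\chi)$ has the product distribution on $\Omega$ when $\chi$ is random. Given a \emph{score} function $\Sigma\to\mathbb Z$, we call $e\in[q]$ the \emph{leader} of $\omega\in\Omega$ if the $e$-th component of $\omega$ has a strictly larger score than all the others. We call $\chi$ \emph{good} if all points of $\Gamma(\chi)$ have a leader and it is the same for all of them.

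\begin{lemma}\label{lem:systems}
For every integer $q\ge2$ and rational $\delta\in(0,1)$ there is a polynomial-time algorithm that maps a 3-CNF formula to a list of $q$-systems with the following properties.
\begin{itemize}
\item If the formula is satisfiable, then some system on the list has a score function for which $\chi$ is good with probability at least $1-\delta$.
\item Otherwise, in every system on the list, for all $X'\subseteq X$ and $U\subseteq\Omega$ of probability at least $\delta$ there is $\chi\in X'$ with $\Gamma(\chi)\cap U\ne\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\theta=\delta/(96+3q^2)$, fix an integer $h>q/(\theta^4\delta^3)$, and apply Lemma~\ref{lem:walk}. The list has one system for each power of two $\kappa$ with $\sqrt{\beta/8}\le\kappa\le1/2$. Let
\[
c=\alpha\kappa^2,\qquad K=\theta^2\kappa\sqrt N,\qquad P=\lceil K/c\rceil,
\]
where $N$ is a perfect square so large that $K\ge1$ and $P\le qN$. All these numbers are independent of the formula. Note that $P\le2K/c$.

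Let $\Sigma=V^N$ with distribution $\mu^N$. A point of $\Omega$ then has $qN$ \emph{entries} in $V$. A \emph{proposal} is a pair $(j,\phi)$, where $j\in[qN]$ is uniform and $\phi$ is an independent copy of the random map. \emph{Accepting} it applies $\phi$ to the $j$-th entry. A \emph{jump} replaces any one entry by any element of $V$.

An element $\chi\in X$ consists of a random point $\omega(\chi)\in\Omega$ and a sequence of $P$ proposals, all independent. The set $\Gamma(\chi)$ consists of the points obtainable from $\omega(\chi)$ by going through the proposals in order, accepting or rejecting each, and making at most $K$ jumps at arbitrary moments. The system can be built in polynomial time.

\medskip\noindent\emph{Satisfiable formula.}
Let $Z$ be as in Lemma~\ref{lem:walk}, put $\sigma^2=v(\mu(Z))$, and take the system with $\kappa\le\sigma<2\kappa$. Then $\cross(Z)\le24c$. The score of an element of $V^N$ is the number of its entries in $Z$.

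Call a position $j$ \emph{unstable} if some subsequence of the proposals for $j$ moves the $j$-th entry of $\omega(\chi)$ to the other side of the cut $(Z,V\setminus Z)$. In that case some nonempty subsequence crosses the cut in its last step. Condition on the positions named by the proposals, and let $t_j$ of them be equal to $j$. For a fixed nonempty subsequence, the entry before the last step has distribution $\mu$ and is independent of the last map. Hence $j$ is unstable with conditional probability at most $(2^{t_j}-1)\cross(Z)$. Since
\[
\E\,2^{t_j}=\Bigl(1+\frac1{qN}\Bigr)^P\le1+\frac{2P}{qN},
\]
the expected number of unstable positions is at most $2P\cdot24c\le96K$. By Markov's inequality there are at most $K/\theta$ of them, except with probability at most $96\theta$.

The $q$ scores in $\omega(\chi)$ are independent binomial variables of variance $\sigma^2N$. Such a variable takes any given value with probability at most $1/(\sigma\sqrt N)$. Let $D=K+K/\theta$, so that $2D+1\le5\theta\kappa\sqrt N$. Two given scores differ by at most $D$ with probability at most $5\theta$. Thus all pairs of scores differ by more than $D$, except with probability at most $3q^2\theta$.

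Suppose that both events hold. A point of $\Gamma(\chi)$ can have an entry on a different side of the cut than $\omega(\chi)$ only at an unstable position or at the position of a jump. There are at most $D$ such positions, so the point has the same leader as $\omega(\chi)$. Hence $\chi$ is good with probability at least $1-(96+3q^2)\theta=1-\delta$.

\medskip\noindent\emph{Unsatisfiable formula.}
Fix a system and a set $U$ of probability at least $\delta$. Consider a player who starts at $\omega$ and must stop in $U$. At any moment she may make a jump for the price $1$. She may also draw a fresh random proposal for the price $c$, and then accept or reject it. Let $F(\omega)$ be the infimum of her expected payment over all adaptive strategies with a bounded number of moves. Then $0\le F\le qN$ and $F=0$ on $U$. Changing one entry changes $F$ by at most $1$, since she may begin with a jump.

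Let $\omega'$ arise from $\omega$ by accepting a random proposal. The player may begin with a draw, so for each fixed $\omega$ we have $F(\omega)\le c+\E\min\{F(\omega),F(\omega')\}$. Equivalently, $\E\max\{F(\omega)-F(\omega'),0\}\le c$. Now let $\omega$ be random. Then $\omega$ and $\omega'$ have the same distribution, so $F(\omega)-F(\omega')$ has mean zero. It follows that
\begin{equation}\label{eq:gradient}
\E\,|F(\omega)-F(\omega')|\le2c .
\end{equation}

Let $u,u'\sim\mu$ be independent. For every $f:V\to\mathbb R$ we have
\begin{equation}\label{eq:poincare}
\E\,|f(u)-f(\phi(u))|\ge h\alpha\;\E\,|f(u)-f(u')| .
\end{equation}
For indicator functions this is Lemma~\ref{lem:walk}. The general case follows by integrating over the level sets of $f$.

Let $\omega^{(j)}$ be $\omega$ with its $j$-th entry resampled from $\mu$. We apply in turn the Efron--Stein inequality \cite{Steele}, the bound $|F(\omega)-F(\omega^{(j)})|\le1$, inequality \eqref{eq:poincare} with all entries but the $j$-th fixed, and \eqref{eq:gradient}:
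\begin{align*}
\Var F&\le\frac12\sum_{j}\E\bigl(F(\omega)-F(\omega^{(j)})\bigr)^2
\le\frac12\sum_j\E\,\bigl|F(\omega)-F(\omega^{(j)})\bigr|\\
&\le\frac{qN}{2h\alpha}\,\E\,|F(\omega)-F(\omega')|
\le\frac{qNc}{h\alpha}=\frac{qN\kappa^2}{h}.
\end{align*}
Since $F$ vanishes on $U$, we have $\delta(\E F)^2\le\Var F$. By the choice of $h$,
\[
\frac{\E F}{K}\le\frac1{\theta^2}\sqrt{\frac q{h\delta}}<\delta .
\]

Finally, start the player at $\omega(\chi)$ and let her first $P$ draws be the proposals in $\chi$. If she pays at most $K$, then she makes at most $K$ jumps and at most $P$ draws, so she stops in $\Gamma(\chi)\cap U$. Apply Markov's inequality and take the infimum over strategies. This gives
\[
\Pr[\Gamma(\chi)\cap U=\emptyset\mid\omega(\chi)=\omega]\le F(\omega)/K.
\]
Hence the elements $\chi$ with $\Gamma(\chi)\cap U=\emptyset$ have total probability less than $\delta$, and $X'$ cannot consist only of them.
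\end{proof}

\begin{theorem}\label{thm:hard}
Let $(T,w)$ be a template with rational weights and a rational one-sided solution. If $\PP\ne\NP$, then $\tau(s)\ge\val(T,w)$.
\end{theorem}

\begin{proof}
Let $x$ be the solution, with $x_{u,i_0}=0$ for all $u\in B$. Suppose that a polynomial-time algorithm has ratio $r<\val(T,w)$. Fix a rational $\delta\in(0,1/m)$ such that
\begin{equation}\label{eq:delta}
r\bigl(1+\delta(S_1+1)/s_m\bigr)<(1-m\delta)\val(T,w).
\end{equation}

Let $q\ge2$ be a common denominator of the numbers $x_{t,i}$. For each vertex $t$ choose a function $f_t:[q]\to[m]$ that takes each value $i$ exactly $qx_{t,i}$ times. For each edge $tu$ with $t\in A$, choose a permutation $\pi_{tu}$ of $[q]$ such that
\begin{equation}\label{eq:perm}
f_t(e)\ne f_u(\pi_{tu}(e))\qquad\text{for all }e\in[q].
\end{equation}
It exists by Hall's theorem. Indeed, a nonempty set on which $f_t$ is constantly $i$ has at most $qx_{t,i}$ elements and $q(1-x_{u,i})\ge qx_{t,i}$ allowed partners. A set on which $f_t$ is not constant has all $q$ partners. For $\omega=(\omega_1,\dots,\omega_q)\in\Sigma^q$ write $\omega^\pi=(\omega_{\pi(1)},\dots,\omega_{\pi(q)})$.

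Given a formula, we build one instance for each system of Lemma~\ref{lem:systems}. The \emph{block} of $t\in A$ is a copy of $X$, and the block of $u\in B$ is a copy of $\Omega$. For every edge $tu$, join the element $\chi$ of block $t$ to the element $\omega$ of block $u$ if $\omega^{\pi_{tu}}\in\Gamma(\chi)$. Let $n_0$ be the total number of elements, and let $L=\lceil n_0/\delta\rceil$. Replace each element of block $t$ that has probability $\xi$ by $1+\lfloor Lw_t\xi\rfloor$ unit jobs. Jobs are adjacent if their elements are. The resulting graph is bipartite and has polynomial size.

Suppose that the formula is satisfiable, and take the system and the score function given by the lemma. Assign all jobs of an element to one machine, as follows.
\begin{itemize}
\item In a block $u\in B$, a point with leader $e$ goes to machine $f_u(e)$. A point with no leader goes to machine $f_u(1)$.
\item In a block $t\in A$, a good $\chi$ goes to machine $f_t(e)$, where $e$ is the leader of $\omega(\chi)$. Every other $\chi$ goes to machine $i_0$.
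\end{itemize}
No job of a $B$-block is on machine $i_0$, so elements that are not good cause no conflict. If $\chi$ is good with leader $e$ and is adjacent to $\omega$, then $\omega^{\pi_{tu}}$ has leader $e$. Thus $\omega$ has leader $\pi_{tu}(e)$, and the two machines differ by \eqref{eq:perm}. So this is a schedule.

By symmetry, each $e$ is the leader of a random point with probability at most $1/q$. Hence in every block $t$ the elements sent to machine $i$ have total probability at most $x_{t,i}+\delta$. The load of $M_i$ is therefore at most $L(s_i+\delta S_1)+n_0$, and
\[
\Copt\le L\bigl(1+\delta(S_1+1)/s_m\bigr).
\]

Now suppose that the formula is unsatisfiable, and take any schedule of any of the instances. Let $\Lambda(t)$ consist of those $i$ for which the elements of block $t$ having a job on $M_i$ have total probability at least $\delta$. It is nonempty, as $\delta<1/m$. The map $\omega\mapsto\omega^\pi$ preserves probabilities, so by Lemma~\ref{lem:systems} adjacent vertices get disjoint sets. Thus $\Lambda$ is a pattern. The elements of block $t$ having a job outside $\Lambda(t)$ have total probability at most $m\delta$. So at least $(1-m\delta)Lw_t$ jobs of this block are on machines of $\Lambda(t)$. By the definition of the cost,
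\[
\Cmax\ge(1-m\delta)L\cost(\Lambda)\ge(1-m\delta)L\val(T,w).
\]
By \eqref{eq:delta}, running the algorithm on all the instances decides whether the formula is satisfiable.
\end{proof}

We turn to the matching algorithm. It works for all speeds, and we state it for jobs of arbitrary lengths.

\begin{algorithm}[ht]
\caption{Rounding by patterns, for fixed $s$ and $\epsilon>0$}\label{alg:main}
\begin{algorithmic}[1]
\Require A bipartite graph $G$ with processing requirements $p_j$.
\Ensure A schedule with $\Cmax\le(\rho(s)+\epsilon)\Copt+p_{\max}/s_m$.
\State Fix $d\ge6$ with $\epsilon_dS_1/s_m\le\epsilon$.
\State By linear programming, find the least $C$ for which $(G,p/C)$ is feasible, and a solution.
\State Compute the homomorphism $G\to U_d$ and the weights $w'$ of Lemma~\ref{lem:grid}.
\State Find a cheapest pattern of $(U_d,w')$ by exhaustive search. Pull it back to a pattern $\Lambda$ of $G$.
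\State Split the jobs $j$ optimally among the machines of $\Lambda(j)$, and round this assignment as in \cite{LST}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For fixed $s$ and $\epsilon>0$, Algorithm~\ref{alg:main} runs in polynomial time and returns a schedule with $\Cmax\le(\rho(s)+\epsilon)\Copt+p_{\max}/s_m$, where $p_{\max}=\max_jp_j$.
\end{theorem}

\begin{proof}
In line 2 the load constraints read $\sum_jp_jx_{j,i}\le Cs_i$, which is linear in $x$ and $C$. An optimal schedule is an integral solution, so $C\le\Copt$. The graph $U_d$ does not depend on the input, so line 4 examines a constant number of patterns. By Lemma~\ref{lem:grid}, the fractional assignment in line 5 has makespan at most $(1+\epsilon_d)\rho(s)C\le(\rho(s)+\epsilon)C$. The rounding of Lenstra, Shmoys and Tardos \cite{LST} puts each job $j$ on a single machine of $\Lambda(j)$ and exceeds each load bound by at most one job. Adjacent jobs have disjoint sets $\Lambda(j)$, so the result is a schedule.
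\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge3$ and let $s_1\ge\dots\ge s_m>0$ be rational. The number $\rho(s)$ can be computed from $s$ to any precision. For every $\epsilon>0$ there is a polynomial-time $(\rho(s)+\epsilon)$-approximation algorithm for $Qm|G=\textit{bipartite},p_j=1|\Cmax$ at speeds $s$. If $s$ is not steep, then no polynomial-time algorithm has a ratio less than $\rho(s)$, unless $\PP=\NP$.
\end{theorem}

\begin{proof}
Computability follows from Lemma~\ref{lem:grid}. For unit jobs we have $\Copt\ge n/S_1$. So the additive term in Theorem~\ref{thm:alg} is at most $\epsilon\Copt$ once $n\ge S_1/(\epsilon s_m)$. Smaller instances are solved by brute force. This gives the ratio $\rho(s)+2\epsilon$, with $\epsilon$ arbitrary.

By Lemma~\ref{lem:grid}, each $\rho_d$ is the value of a template with rational weights and a rational solution. If $s$ is not steep, Lemma~\ref{lem:onesided} makes the solution one-sided. Theorem~\ref{thm:hard} then gives $\tau(s)\ge\rho_d$, and $\rho_d\to\rho(s)$ as $d\to\infty$.
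\end{proof}

The number $\rho(s)$ is also the integrality gap, as $n\to\infty$, of the program in line 2 for unit jobs. The proof of Theorem~\ref{thm:alg} gives one inequality. For the other, replace each vertex $t$ of a feasible template by $1+\lfloor Lw_t\rfloor$ jobs. Then $C\le L+O(1)$ as $L\to\infty$, whereas $\Copt\ge L\val(T,w)$.

\subsection{Explicit Ratios}\label{sec:explicit}

The computation in Lemma~\ref{lem:grid} is far from practical, but for many speeds it can be avoided. For $j\le m-1$ let
\[
\gamma_j=\max_{i\ge j}g_i,\qquad R_j=\frac{S_j}{S_j-\gamma_j}.
\]
Note that $0<s_m=g_m\le\gamma_j<S_j$.

\begin{lemma}\label{lem:sums}
Let $j\le m-1$. The largest gap between consecutive subset sums of $s_j,\dots,s_m$ is $\gamma_j$. If $a,b\ge0$ and $a+b\le S_j$, then $\{j,\dots,m\}$ can be partitioned into nonempty sets $Y_A,Y_B$ with $a\le R_js(Y_A)$ and $b\le R_js(Y_B)$.
\end{lemma}

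\begin{proof}
The subset sums of $s_i,\dots,s_m$ are those of $s_{i+1},\dots,s_m$, which range from $0$ to $S_{i+1}$, together with their translates by $s_i$. By induction all gaps are at most $\gamma_j$. No subset sum lies strictly between $S_{i+1}$ and $s_i$ when $g_i>0$, so the gap $\gamma_j$ occurs.

For the second claim assume that $a+b=S_j$ and $a\ge b$. Let $s(Y_B)$ be the least subset sum greater than $b/R_j$. The other machines have total speed at least $S_j-\gamma_j-b/R_j=a/R_j>0$.
\end{proof}

\begin{theorem}\label{thm:explicit}
Let $k$ be the least index such that $g_\ell\ge g_k$ for some $\ell>k$, and let $k=m-1$ if there is none. If $\PP\ne\NP$, then, whether or not $s$ is steep,
\[
\min_{j\le k}R_j\;\le\;\tau(s)\;\le\;\rho(s)\;\le\;\min\{R_1,R_2\}.
\]
\end{theorem}

\begin{proof}
The middle inequality is part of Theorem~\ref{thm:main}. For the last one, take a feasible template with solution $x$. Lemma~\ref{lem:sums}, applied to the weights of the two sides, gives a pattern of cost at most $R_1$. Next, for $\xi$ uniform in $(0,1)$ let
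\begin{equation}\label{eq:I1}
I_1=\{t\in A:x_{t,1}>\xi\}\cup\{u\in B:x_{u,1}>1-\xi\}.
\end{equation}
This set is independent, and the expected weight of its complement is $\sum_tw_t(1-x_{t,1})\le S_2$. Fix $\xi$ for which the complement has weight at most $S_2$. Put weight $\min\{s_1,w(I_1)\}$ from $I_1$ on $M_1$. At most $S_2$ remains, and Lemma~\ref{lem:sums} with $j=2$ places it on the other machines, keeping the two sides apart. This gives a pattern of cost at most $R_2$.

We now prove the first inequality. For $j<k$ we have $\gamma_j=g_j>0$, so $s_j>S_j/2$ and $R_j=S_j/(2S_{j+1})$. Given $a,b\ge0$ with $a+b=S_k$, let $T(a,b)$ be the following template. Its vertices are $a_1,\dots,a_k$ and $b_1,\dots,b_k$. Its edges are $a_ib_j$ for $i\ne j$, and $a_kb_k$. Its weights are determined by $w(a_k)=a$, $w(b_k)=b$ and
\[
w(\{a_j,\dots,a_k\})=w(\{b_j,\dots,b_k\})=S_j/2\qquad(j<k).
\]
They are nonnegative because $S_j/2>S_{j+1}$. Also $w(a_j)+w(b_j)=s_j$ for $j<k$.

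\medskip\noindent\emph{Claim.} Let $\Lambda$ be a pattern of $T(a,b)$, with or without the edge $a_kb_k$, whose cost is less than $R_j$ for all $j<k$. Then each $j<k$ belongs to $\Lambda(a_j)$, to $\Lambda(b_j)$, and to no other set of $\Lambda$.

\smallskip
By induction, the vertices of index at least $j$ use only the machines $j,\dots,m$. Any set of these vertices of weight at least $S_j/2$ contains one that uses machine $j$; otherwise the cost would be at least $S_j/(2S_{j+1})=R_j$. Applying this to $\{a_j,b_j\}$, we may assume by symmetry that $j\in\Lambda(a_j)$. Now apply it to $\{b_j,\dots,b_k\}$. All of these vertices except $b_j$ are adjacent to $a_j$, so $j\in\Lambda(b_j)$. Every other vertex is adjacent to $a_j$ or $b_j$. This proves the claim.

\medskip\noindent\emph{Case $k\le m-2$.} Choose $\ell>k$ with $g_\ell=\gamma_k$, and put
\[
a=R_k(S_k-s_\ell),\qquad b=R_kS_{\ell+1}.
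\]
Then $a+b=S_k$, $a\ge b$ and $a\ge s_k$. For $j<k$, assign $a_j$ and $b_j$ entirely to machine $j$. Give $a_k$ and $b_k$ the vectors $y$ and $z$ of Lemma~\ref{lem:edge}. This is a rational one-sided solution.

In a pattern as in the claim, $\Lambda(a_k)$ and $\Lambda(b_k)$ are disjoint nonempty subsets of $\{k,\dots,m\}$. If $\Lambda(b_k)\subseteq\{\ell+1,\dots,m\}$, the cost is at least $b/S_{\ell+1}=R_k$. Otherwise $\Lambda(a_k)$ misses a machine of $\{k,\dots,\ell\}$, and the cost is at least $a/(S_k-s_\ell)=R_k$. So the template has value at least $\min_{j\le k}R_j$, and Theorem~\ref{thm:hard} applies.

\medskip\noindent\emph{Case $k=m-1$.} Here $R_k=S_k/\min\{s_{m-1},2s_m\}$. Take $a=b=S_k/2$ if $s_{m-1}\ge2s_m$, and $a=S_k$, $b=0$ otherwise. In both cases, putting $a$ on one of $M_{m-1},M_m$ and $b$ on the other gives makespan at least $R_k$.

As in \cite{BJW,PF}, we reduce from Theorem~\ref{thm:prext}. Let $(H,v_1,v_2,v_3)$ be an instance, fix a small $\delta>0$, and put $L=\lceil(|V(H)|+2)/(\delta s_m)\rceil$. Create sets of unit jobs $A_j$ with
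\[
|A_j|=1+\lfloor Lw(a_j)\rfloor\quad(j\le m-2),\qquad |A_j|=1+\lfloor Las_j/S_k\rfloor\quad(j=m-1,m).
\]
Define sets $B_j$ likewise from $w(b_j)$ and $b$. Join $A_i$ completely to $B_j$ for all $i\ne j$. Add the graph $H$. Give $v_i$ the list $\{i\}$ and every other vertex of $H$ the list $\{1,2,3\}$. Join each vertex on the first side of $H$ to all of $B_i$, and each vertex on the second side to all of $A_i$, for every $i\in[m]$ outside its list. The resulting graph is bipartite.

If the required coloring of $H$ exists, use it and put $A_j\cup B_j$ on $M_j$. This gives $\Copt\le(1+\delta)L$.

Conversely, consider a schedule with $\Cmax<L\min_{j\le k}R_j$. Identify $a_k$ with $A_{m-1}\cup A_m$ and $b_k$ with $B_{m-1}\cup B_m$. The sets of machines used then form a pattern as in the claim, without the edge $a_kb_k$. So $A_{m-1},A_m,B_{m-1},B_m$ use only the last two machines. Since $A_{m-1}$ is completely joined to $B_m$, and $A_m$ to $B_{m-1}$, each of these four sets lies on a single machine. If $A_{m-1}$ and $A_m$ shared a machine, the makespan would be at least $LR_k$. Hence $A_{m-1}\cup B_{m-1}$ is on one of the two machines and $A_m\cup B_m$ is on the other.

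After possibly exchanging the names of these two machines, every $M_j$ holds jobs from both $A_j$ and $B_j$. So each vertex of $H$ is on a machine from its list, and the required coloring exists. As $\delta$ was arbitrary, the bound follows.
\end{proof}

\begin{corollary}
Assume that $\PP\ne\NP$. For unit jobs and $m\ge3$ the following hold.
\begin{itemize}
\item If $s_1\le S_2$, then $\tau(s)=S_1/(S_1-\gamma_1)$. For identical machines this is $m/(m-1)$.
\item If $s_2\le S_3$, or if $m=3$, then $\tau(s)=\min\{R_1,R_2\}$.
\item If $s_i=r^{m-i}$ for a rational $r\ge2$, then $\tau(s)=\dfrac{r^m-1}{2(r^{m-1}-1)}$.
\end{itemize}
\end{corollary}

\begin{proof}
In the first case $g_1\le0<g_m$, so $k=1$. In the second case $k\le2$. In the third, $g_i$ is nonincreasing in $i$ and $S_j=rS_{j+1}+1$. So $R_j=(r+1/S_{j+1})/2$, which is smallest for $j=1$.
\end{proof}

In general neither outer bound of Theorem~\ref{thm:explicit} is tight. For the speeds below, the lower bound tends to $3/2$ and the upper bound tends to infinity. The proof is in the appendix.

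\begin{proposition}\label{prop:example}
Let $s=(\nu^4,\nu^2,1,1,1)$ for an integer $\nu\ge2$. Then $\rho(s)\to5/2$ as $\nu\to\infty$. If $\PP\ne\NP$, the same holds for $\tau(s)$.
\end{proposition}

\section{Open Problems}

For unit jobs and finitely many machines, the sequences left unresolved are the steep ones with $\min_{j\le k}R_j<\min\{R_1,R_2\}$. They require $m\ge4$. Is $\tau(s)=\rho(s)$ for them too? Our reduction produces a small fraction of jobs that are not good, and it needs a machine unused on the opposite side to receive them. For steep speeds, a feasible template need not have a solution that leaves such a machine.

The same difficulty arises for jobs of arbitrary lengths, since every machine may hold long jobs from both sides. Our lower bounds remain valid there. Theorem~\ref{thm:alg} matches them asymptotically, for speeds that are not steep, when $p_{\max}=o(\sum p_j)$. In general, however, the threshold is different: for identical machines it is $2$ \cite{BJW} rather than $m/(m-1)$. This part of the question of \cite{PF} is not settled here, and neither is its version for infinite sequences of speeds.

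Finally, is $\rho(s)$ always an algebraic number, and can it be approximated in time polynomial in the length of $s$?

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:walk}}

Take the graph and the constants $W,\beta$ of Theorem~\ref{thm:cut}; we may assume that $\beta\le1/4$. Let $\mu_0$ be the uniform distribution on $V$. Let $\mu_1$ be the distribution proportional to the weighted degrees, or $\mu_0$ if all capacities vanish. The weighted degree of $u$ is at most $2W\mu_1(u)$. Put
\[
\lambda=\frac{\beta}{2h},\qquad\alpha=\frac{\lambda}{2W+1},\qquad\mu=(1-\lambda)\mu_0+\lambda\mu_1 .
\]
For $u\ne u'$, with $\capa(uu')=0$ on non-edges, let
\[
Q(u,u')=\alpha\Bigl(\capa(uu')+h\lambda\bigl(\mu_1(u)\mu_0(u')+\mu_0(u)\mu_1(u')\bigr)\Bigr).
\]
Since $h\lambda\le1$ and $\alpha\le1-\lambda$,
\[
\sum_{u'\ne u}Q(u,u')\le\alpha\bigl((2W+1)\mu_1(u)+\mu_0(u)\bigr)\le\mu(u).
\]
So we can choose $Q(u,u)\ge0$ to make $Q$ a symmetric distribution on $V\times V$ with both marginals equal to $\mu$.

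For each $u$, partition $[0,1)$ into intervals of lengths $Q(u,u')/\mu(u)$, indexed by $u'\in V$. Draw one uniform point of $[0,1)$, and let $\phi(u)$ be the index of the interval that contains it in the partition for $u$. At most $|V|^2$ different maps occur, and their probabilities are rational and computable in polynomial time. For $u\sim\mu$, the pair $(u,\phi(u))$ has distribution $Q$.

For $Z\subseteq V$ put $v_0=v(\mu_0(Z))$ and
\[
\Delta=\mu_1(Z)(1-\mu_0(Z))+\mu_0(Z)(1-\mu_1(Z)).
\]
Then $|\mu_1(Z)-\mu_0(Z)|\le\Delta\le1$. By the definition of $Q$, and because $v$ is $1$-Lipschitz on $[0,1]$,
\[
\cross(Z)=2\alpha\bigl(\capa(\partial Z)+h\lambda\Delta\bigr),\qquad|v(\mu(Z))-v_0|\le\lambda\Delta .
\]
For an unsatisfiable formula this gives $\cross(Z)\ge2h\alpha(v_0+\lambda\Delta)\ge2h\alpha\,v(\mu(Z))$. For a satisfiable formula, take $Z$ from Theorem~\ref{thm:cut}. Then $v(\mu(Z))\ge v_0-\lambda\ge v_0/2\ge\beta/2$, and
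\[
\cross(Z)\le2\alpha(v_0+\beta/2)\le3\alpha v_0\le6\alpha\,v(\mu(Z)).
\]
This proves the lemma. \qed

\subsection*{Proof of Proposition~\ref{prop:example}}

The sequence is not steep, so by Theorem~\ref{thm:main} it suffices to consider $\rho(s)$. Note that $R_3=3/2$.

For the upper bound, take a feasible template with solution $x$. Define $I_1$ by \eqref{eq:I1} and, with the same $\xi$, let
\[
I_2=\{t\in A:x_{t,2}>1-\xi\}\cup\{u\in B:x_{u,2}>\xi\}.
\]
The sets $I_1,I_2$ are independent and disjoint, and $t\in I_i$ with probability $x_{t,i}$. Let $I_3$ consist of the remaining vertices. Then $\E\,w(I_2)\le s_2$ and $\E\,w(I_3)\le S_3$. So for some $\xi$,
\[
\frac{w(I_2)}{s_2}+R_3\frac{w(I_3)}{S_3}\le1+R_3=\frac52 .
\]
Put $I_1$ on $M_1$ and $I_2$ on $M_2$. By Lemma~\ref{lem:sums} and scaling, the two sides of $I_3$ fit on the other machines in time $R_3w(I_3)/S_3$. Since also $S_1/s_1\le5/2$, we get $\rho(s)\le5/2$.

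For the lower bound, take the edges $a_ib_j$ for $i\ne j$ in $\{1,2,3\}$, and the edge $a_3b_3$. Use the following weights and vectors, which satisfy \eqref{eq:lp}.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c||c|c|c}
t&w_t&x_t&t&w_t&x_t\\\hline
a_1&\nu^4/2&(1,0,0,0,0)&b_1&\frac52\nu^2-4\nu&(\frac35,\frac25,0,0,0)\\
a_2&\nu&(\frac25,\frac35,0,0,0)&b_2&\nu&(0,1,0,0,0)\\
a_3&5&(\frac25,0,\frac15,\frac15,\frac15)&b_3&0&(0,\frac25,\frac15,\frac15,\frac15)
\end{array}
\]
Consider any pattern. If $a_1$ or $b_1$ does not use machine $1$, the cost is at least $(\frac52\nu^2-4\nu)/(\nu^2+3)$. Otherwise no other vertex uses machine $1$. If then $a_2$ or $b_2$ does not use machine $2$, the cost is at least $\nu/3$. Otherwise $a_3$ and $b_3$ use only the three slow machines. Then $a_3$ gets at most two of them, and the cost is at least $5/2$. Hence $\rho(s)\ge5/2-o(1)$. \qed

\end{document}
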